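\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\DeclareMathOperator{\row}{row}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\begin{document}

\title[A Sharp Replacement for Meany's Determinant]{A Sharp Spectral Replacement for Meany's Determinant in Adaptive Linear Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An adaptive row-action or column-action solver may reuse some directions arbitrarily often before it has used them all. Meany's inequality guarantees that such a sweep still removes a fraction of the squared error, given by a Gram determinant. In this work, we ask which function of the Gram spectrum is the correct one. We answer this question, up to constants, for linearly independent directions with a bounded condition number. If $s_1 \geq s_2 \geq \cdots$ are the distances of the eigenvalues from one, then the determinant is $\exp(-\Theta(\sum_j s_j^2))$. We prove, by matching bounds, that $\sum_j s_j^2$ should be replaced by $\sum_j ( s_j/j + e^{-\Theta(1/s_j)} )$. Consequently, a spectral bound guarantees a rate that is independent of the dimension and of the selection rule exactly when $\sum_j s_j/j$ is finite. Moreover, for $m$ directions, the worst fraction falls from a constant to a stretched exponential in $m$ at condition number $1+\Theta(1/\log m)$.
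\end{abstract}

\maketitle

\section{Introduction}
\label{section-introduction}
Row-action and column-action solvers, such as the Kaczmarz method and coordinate descent, leave the order of their updates to the user. A solver can, for instance, work at length on the equations that it holds in memory before it reads the others. To analyze such adaptive solvers, Patel, Jahangoshahi and Maldonado \cite{PJM2019,PJM2021,PJM2023} rely on an extension of Meany's inequality \cite{meany1969} that allows for repetitions. Suppose that the directions are $m$ linearly independent unit rows of a matrix $M$, and call a stretch of iterations that uses every row a \emph{sweep}. Then, whatever its order and length, a sweep removes at least the fraction $\det(MM')$ of the squared error.

However, the determinant can be tiny for nearly orthogonal rows. To illustrate, suppose the eigenvalues of $MM'$ are at distances $s_1 \geq s_2 \geq \cdots$ from one, with $s_1 \leq 1/2$. Since the eigenvalues average to one, $-\log\det(MM')$ is comparable to $\sum_j s_j^2$. If every $s_j$ is a small multiple of $1/\log m$, then the condition number tends to one, while the guaranteed fraction is $\exp(-\Theta(m/\log^2 m))$. This raises the following question: \emph{which function of the spectrum actually governs the worst sweep?}

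Earlier bounds do not answer it. When each row is used once, the fraction is controlled by the triangular part of $MM'$, and it is at least of order $1/\log^2 m$ for a bounded condition number \cite{oswald1994,oswald2015}; see \cite{yu2026} for the latest refinements. These bounds deteriorate when rows are repeated. General estimates for unrestricted products of projections are insensitive to repetitions, but they are exponential in the number of subspaces \cite{gunturk2023,bauschke2026}. The theory of chaotic relaxation \cite{chazan1969} requires the matrix of absolute values of $MM'-I$ to have spectral radius below one, which a bound on $s_1$ only ensures when it is of order $m^{-1/2}$.

To answer the question, let $\Gamma(\sigma)$ be the infimum of the fraction removed, over all sweeps and all matrices with $s_j \leq \sigma_j$, where $1/2 \geq \sigma_1 \geq \sigma_2 \geq \cdots \geq 0$. Define
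\begin{equation} \label{eq-psi}
\Psi_a(\sigma) = \sum_{j \geq 1} \left( \frac{\sigma_j}{j} + e^{-a/\sigma_j} \right), \qquad e^{-a/0} = 0.
\end{equation}
We prove that there are absolute constants $c, C > 0$ such that, for every $\sigma$,
\begin{equation} \label{eq-main}
c\, \Psi_{128}(\sigma) - C \leq \log \frac{1}{\Gamma(\sigma)} \leq C\, \Psi_c(\sigma) + C.
\end{equation}
In the above example, every sweep therefore removes a constant fraction of the squared error. If the small multiple of $1/\log m$ is replaced by a large one, then the worst fraction is below $\exp(-m^{0.99})$ for large $m$.

Several ingredients have classical origins. The sum $\sum_j s_j/j$ is Macaev's norm, which controls triangular truncation \cite{macaev1961,gohberg1970} and hence sweeps without repetition. The second term of \eqref{eq-psi} is caused by repetitions. Our guarantee uses Rademacher--Menshov chaining, organized by jump counts as in \cite{bourgain1989}, and a weighting from the proof of Hardy's inequality. Our examples use the logarithmic growth of truncated Hilbert matrices, as in \cite{oswald1994}. The idea of moving a point far by projections, with little loss of norm, is central to \cite{kirchheim2009,kopecka2017}; here it must be done under prescribed spectral bounds.

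We proceed as follows. In \S \ref{section-sweep}, we define sweeps and their gaps. In \S \ref{section-notation}, we fix notation. In \S \ref{section-upper}, we prove the right inequality of \eqref{eq-main}, also for block updates and for any bounded condition number. In \S \ref{section-lower}, we prove the left inequality. In \S \ref{section-applications}, we apply these results, and, in \S \ref{section-conclusion}, we conclude.

\section{The Generic Adaptive Sweep}
\label{section-sweep}
Let $A \in \mathbb{R}^{n \times d}$, and let $Ax=b$ be consistent. We use the common formulation of \cite[\S 2]{PJM2021}. For a row-action solver, $M = A$ and $y_t = x_t - x^*$, where $x^*$ is the solution nearest to $x_0$. For a column-action solver, $M = A'$ and $y_t = Ax_t - b$. In both cases, $y_t \in \row(M)$. We assume throughout that the $m$ rows of $M$ are linearly independent. This covers row-action solvers when $A$ has full row rank, and column-action solvers when $A$ has full column rank.

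For $S \subset \lbrace 1,\ldots,m \rbrace$, let $P_S$ be the orthogonal projection onto the span of the rows indexed by $S$. A solver that selects the nonempty set $S_t$ at step $t$ runs the iteration
\begin{equation} \label{eq-recursion}
y_t = (I - P_{S_t}) y_{t-1}.
\end{equation}
We make no assumption on how these sets are selected.

\begin{definition}[Sweep]
A sequence $\omega = (S_1,\ldots,S_N)$ is a sweep if its union is $\lbrace 1,\ldots,m \rbrace$. It is simple if each $S_t$ is a singleton. Its gap is
\begin{equation}
\Gamma(M,\omega) = \min \left\lbrace 1 - \norm{y_N}^2 : y_0 \in \row(M),~ \norm{y_0} = 1 \right\rbrace.
\end{equation}
\end{definition}

\begin{definition}[Envelope]
An envelope is a nonincreasing sequence $\sigma = (\sigma_j)_{j \geq 1}$ in $[0,1/2]$. A matrix $M$, of any size, obeys $\sigma$ if it has unit rows and the $j$th largest singular value of $MM'-I$ is at most $\sigma_j$ for all $j$. We let $\Gamma(\sigma)$ be the infimum of $\Gamma(M,\omega)$ over all such $M$ and all simple sweeps $\omega$.
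\end{definition}

\section{Notation}
\label{section-notation}
A prime denotes transposition, $\norm{\cdot}$ is the Euclidean or the spectral norm, $e_i$ is a standard basis vector, and $x_S$ is the restriction of a vector $x$ to $S$. The singular values of a matrix $B$ are $s_1(B) \geq s_2(B) \geq \cdots$, continued by zeros. The constants $c, C > 0$ may change from line to line.

Given \eqref{eq-recursion}, we write $y_t = y_0 - M'z_t$, where $z_0 = 0$ and $z_t - z_{t-1}$ is supported on $S_t$. For an interval of steps, $J = (u,v] = \lbrace u+1,\ldots,v \rbrace$, define
\begin{equation}
S(J) = \bigcup_{t \in J} S_t, \qquad E(J) = \sum_{t \in J} \norm{y_t - y_{t-1}}^2, \qquad \rho(J) = \norm{P_{S(J)} y_u}.
\end{equation}
Here, $E(J) = \norm{y_u}^2 - \norm{y_v}^2$ is the progress made during $J$, while $\rho(J)^2$ is the most that could be made with the same rows. They are equal for a single step, and both vanish for an empty interval. For a whole sweep, we write $E = E((0,N])$, and we have $\rho((0,N]) = \norm{y_0}$.

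\section{Contraction of the Generic Adaptive Sweep}
\label{section-upper}
In this section, we fix $M$ with singular values in $[1/\kappa,\kappa]$, a sweep, and $y_0 \in \row(M)$. We let $B = MM'-I$ and $s_j = s_j(B)$. Constants depend only on $\kappa$. Our goal is to bound $\rho((0,N])$ by a multiple of $\sqrt{E}$, and we begin with three properties of $\rho$.

\begin{lemma} \label{lemma-rho}
Let $J = (u,v]$.
\begin{enumerate}
\item If $\tilde J \subset J$, then $\rho(\tilde J) \leq \rho(J)$. Also, $\norm{z_v - z_u} \leq \kappa \norm{y_v - y_u} \leq 2\kappa\rho(J)$.
\item If $\tilde J = (v,\tilde v]$, then $\rho(J \cup \tilde J) \leq C(\rho(J) + \rho(\tilde J))$.
\item Let $\tilde J$ be an initial segment of $J$, and let $R = S(J) \setminus S(\tilde J)$. For $i \in R$, let $t_i+1$ be the first step of $J$ that uses row $i$. Then,
\begin{equation}
\rho(J) \leq C \Big[ \rho(\tilde J) + \sqrt{E(J)} + \Big( \sum_{i \in R} (B(z_{t_i} - z_u))_i^2 \Big)^{1/2} \Big].
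\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
During $J$, $(I - P_{S(J)})y_t$ is constant, so $\norm{P_{S(J)}y_t}$ is nonincreasing. This gives (1). For the other parts, note that
\begin{equation}
\kappa^{-1}\norm{P_S y} \leq \norm{(My)_S} \leq \kappa \norm{P_S y}
\end{equation}
for all $S$ and $y$. Hence, it suffices to bound the relevant entries of $My_u$.

For (2), we have $\norm{(My_u)_{S(J)}} \leq \kappa\rho(J)$ and $\Vert (My_u)_{S(\tilde J)} \Vert \leq \kappa \rho(\tilde J) + \kappa\norm{y_u - y_v}$. For (3), the entries in $S(\tilde J)$ contribute at most $\kappa\rho(\tilde J)$. If $i \in R$, then $(z_{t_i} - z_u)_i = 0$, and so
\begin{equation}
(My_u)_i = (My_{t_i})_i + (B(z_{t_i} - z_u))_i.
\end{equation}
Finally, $\sum_{i \in R} (My_{t_i})_i^2 \leq \sum_{t \in J} \norm{(My_{t-1})_{S_t}}^2 \leq \kappa^2 E(J)$.
\end{proof}

We will use part (3) in an induction on the total weight of the rows in use, where the weights come from the eigenvectors of $B$. Let $\delta = 2^{-h_0}$, where $h_0 \in \mathbb{N}$ will be chosen in the proof of Theorem \ref{theorem-upper}. Until then, constants do not depend on $\delta$. Define
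\begin{equation}
\Lambda = 1 + \sum_{j} e^{-\delta/s_j} \qquad \text{and} \qquad D_r = 2^{2^r}.
\end{equation}
Order an orthonormal eigenbasis of $B$ by decreasing absolute eigenvalue. Let $\Pi_0$ project onto the eigenvectors with indices $j \leq 2\Lambda$. For $r \geq 1$, let $\Pi_r$ project onto those with $\Lambda D_{r-1} < j \leq \Lambda D_r$. Put $B_r = B\Pi_r$ and $\beta_r = \norm{B_r}$. Then,
\begin{equation} \label{eq-beta}
\beta_r \leq 3\delta 2^{-r} \quad (r \geq 1) \qquad \text{and} \qquad \sum_{r \geq 1} 2^r\beta_r \leq 8 \sum_j \frac{s_j}{j}.
\end{equation}
The first bound holds because $je^{-\delta/s_j} \leq \Lambda$, so that $s_j \leq \delta/\log(j/\Lambda)$ for $j > \Lambda$. The second holds because $\beta_r \leq s_j$ for $D_{r-2} < j \leq D_{r-1}$, and the sum of $1/j$ over this range is at least $2^{r-3}$.

Give row $i$ the weight
\begin{equation} \label{eq-weight}
\mu_i = \delta^{-2}\norm{\Pi_0 e_i}^2 + \sum_{r \geq 1} D_r^{-2} \norm{\Pi_r e_i}^2 > 0,
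\end{equation}
and let $\mu(S) = \sum_{i \in S}\mu_i$. The total weight is at most $(2\delta^{-2}+1)\Lambda$.

We now cut the sweep twice, first by weight and then by the size of $\rho$.

\begin{definition}[Cells and Jumps]
For an integer $p \geq 0$, cut $(0,N]$ from left to right into $p$-cells: a cell $(u,v]$ ends at the first $v > u$ with $\mu(S((u,v])) \geq p$, or at $N$ if there is none. For $\ell \in \mathbb{Z}$, cut each $p$-cell from left to right into jumps: a jump $(u,v]$ ends at the first $v$ in the cell with $\rho((u,v]) > 2^{-\ell}$, and any remainder of the cell is discarded. Let $\mathcal{G}_p(\ell)$ be the set of these jumps. For an integer $k \geq 0$, define
\begin{equation}
q_p(\ell) = 2^{-\ell} |\mathcal{G}_p(\ell)|^{1/2}, \qquad Q_p(k) = \sup_{\mathcal{L}} \Big( 2^{-k} \sum_{\ell \in \mathcal{L}} q_p(\ell)^2 \Big)^{1/2},
\end{equation}
where $\mathcal{L}$ ranges over all sets of $2^k$ consecutive integers.
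\end{definition}

Note, $Q_p(k) \leq \sqrt{N}\norm{y_0}$. Moreover, by Lemma \ref{lemma-rho}(1), any interval within a $p$-cell that has $\rho > 2^{-\ell}$ contains the right endpoint of a member of $\mathcal{G}_p(\ell)$. Thus, there are at most $|\mathcal{G}_p(\ell)|$ disjoint intervals of this kind. We refer to this as the \emph{packing property}.

Let $p \geq 1$ and $J = (u,v] \in \mathcal{G}_p(\ell)$. The interval $J^\circ = (u,v-1]$ satisfies $\rho(J^\circ) \leq 2^{-\ell}$ and $\mu(S(J^\circ)) < p$. Let $J_1$ and $J_2$, possibly empty, be its intersections with the first two $(p-1)$-cells that it meets. Put $R(J) = S(J^\circ) \setminus S(J_1 \cup J_2)$. If $R(J)$ is nonempty, then $J_2$ is a whole cell other than the last one, so $\mu(S(J_2)) \geq p-1$. Hence, in all cases,
\begin{equation} \label{eq-light}
\mu(R(J)) < 1.
\end{equation}
Applying parts (2) and (3) of Lemma \ref{lemma-rho},
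\begin{equation} \label{eq-one-jump}
2^{-\ell} < \rho(J) \leq C \Big[ \rho(J_1) + \rho(J_2) + \sqrt{E(J)} + \Big( \sum_{i \in R(J)} X(J,i)^2 \Big)^{1/2} \Big],
\end{equation}
where $X(J,i) = (B(z_{t_i} - z_u))_i$ for some $t_i \in [u,v)$ that depends on $J$.

The difficulty is that every row is observed at its own time $t_i$. Chaining will cost a factor $2^r$ for the piece $B_r$, and $2^r\beta_r \leq 3\delta$. We need to show that these costs do not add up over $r$. For this, we use the following scalar inequality.

\begin{lemma} \label{lemma-scalar}
For $r \geq 1$, let $\vartheta_r(x) = (\log_2(2+x))^{-1/2}$ if $x > 4^{-r}$, and let $\vartheta_r(x) = 0$ otherwise. Suppose $0 \leq x_{r,h} \leq 2^{-r-h}D_r$ for $1 \leq r \leq k$ and $1 \leq h \leq 2^r$. Then,
\begin{equation} \label{eq-scalar}
\Big( \sum_{r,h} x_{r,h} \Big)^2 \leq 16 + C \sum_{r,h} 2^{3r/2} x_{r,h}^2 \vartheta_r(x_{r,h}).
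\end{equation}
Moreover, $\sum_{h=1}^{2^r} \vartheta_r(2^{-h}\zeta) \leq C2^{r/2}$ for every $\zeta \geq 0$.
\end{lemma}
\begin{proof}
Let $x = \sum_{r,h} x_{r,h}$. We may assume $x \geq 4$. The terms with $x_{r,h} \leq 4^{-r}$ sum to at most $1 \leq x/4$, and those with $D_r \leq x/2$ sum to at most $x/2$. The remaining terms sum to at least $x/4$, and they have $2^r > \log_2(x/2) \geq \frac13\log_2(2+x)$. The sum of $2^{-3r/2}$ over the remaining pairs $(r,h)$ is therefore at most $C(\log_2(2+x))^{-1/2}$. Now, \eqref{eq-scalar} follows from the Cauchy--Schwarz inequality and $x \geq x_{r,h}$.

For the second claim, at most $2r$ of the numbers $2^{-h}\zeta$ lie in $(4^{-r},1]$, and each contributes at most one. Among those that exceed one, the $j$th smallest exceeds $2^{j-1}$, and so it contributes at most $Cj^{-1/2}$.
\end{proof}

We can now bound the last term of \eqref{eq-one-jump}, on average over the levels $\ell$.

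\begin{lemma} \label{lemma-chaining}
Let $p \geq 1$, and let $\mathcal{L}$ consist of $2^k$ consecutive integers. For an array $f$, define
\begin{equation}
\norm{f}_{\mathcal{L}}^2 = 2^{-k} \sum_{\ell \in \mathcal{L}} \sum_{J \in \mathcal{G}_p(\ell)} \sum_{i \in R(J)} f(\ell,J,i)^2.
\end{equation}
Then, $\norm{X}_{\mathcal{L}} \leq C\delta Q_p(k) + C\sum_{r > k} 2^r \beta_r Q_p(r)$.
\end{lemma}
\begin{proof}
We first construct the chains. Let $(u_0,v_0]$ be a $p$-cell, $t \in [u_0,v_0)$ and $a \in \mathbb{Z}$. Among $u_0$ and the right endpoints of the members of $\mathcal{G}_p(a)$ in this cell, let $\pi_a(t)$ be the largest that does not exceed $t$. Then, $\rho((\pi_a(t),t]) \leq 2^{-a}$, so $\Vert z_t - z_{\pi_a(t)} \Vert \leq 2\kappa 2^{-a}$. Define
\begin{equation}
\Delta_a(t) = z_{\pi_a(t)} - z_{\pi_{a-1}(t)}, \qquad \text{so that} \qquad \norm{\Delta_a(t)} \leq 6\kappa 2^{-a}.
\end{equation}
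If $(u,v] \in \mathcal{G}_p(\ell)$ and $t \in [u,v)$, then $\pi_\ell(t) = u$, and so
\begin{equation} \label{eq-chain}
z_t - z_u = \sum_{h \geq 1}\Delta_{\ell+h}(t).
\end{equation}

Split each $[u_0,v_0)$ into runs, starting a new run at each right endpoint of a member of $\mathcal{G}_p(a) \cup \mathcal{G}_p(a-1)$ in the cell. The function $\Delta_a$ is constant on each run, and it is zero on the first run of each cell. Let $\mathcal{D}_a$ list its values on the other runs, with multiplicity. By the packing property, this list has at most $2|\mathcal{G}_p(a)|$ entries. Thus,
\begin{equation} \label{eq-links}
\sum_{\Delta \in \mathcal{D}_a} \norm{\Delta}^2 \leq C q_p(a)^2.
\end{equation}
If $\ell < a$ and $(u,v] \in \mathcal{G}_p(\ell)$, then $(u,v]$ contains a right endpoint from $\mathcal{G}_p(a)$, so no run contains both $u$ and $v$. Hence, a run meets at most two of the sets $[u,v)$ of level $\ell$. It follows that, for nonnegative functions $f_i$ with $f_i(0)=0$,
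\begin{equation} \label{eq-count}
\sum_{J \in \mathcal{G}_p(\ell)} \sum_{i \in R(J)} f_i(\Delta_a(t_i)) \leq 2 \sum_{\Delta \in \mathcal{D}_a} \sum_{i=1}^m f_i(\Delta) \qquad (\ell < a).
\end{equation}

Next, we remove the terms that are small row by row. Define the arrays
\begin{equation}
\eta = 18\kappa\delta\sqrt{\mu_i}\, 2^{-\ell} \qquad \text{and} \qquad \xi_{r,h} = |(B_r\Delta_{\ell+h}(t_i))_i| \quad (r,h \geq 1).
\end{equation}
By \eqref{eq-light}, $\norm{\eta}_{\mathcal{L}} \leq C\delta Q_p(k)$. For any vector $x$, we have $|(B_r x)_i| \leq \norm{\Pi_r e_i}\beta_r\norm{x}$. By \eqref{eq-beta}, \eqref{eq-weight} and $\beta_0 \leq \kappa^2$, this gives
\begin{equation} \label{eq-pointwise}
|(B_0(z_{t_i} - z_u))_i| \leq C\eta \qquad \text{and} \qquad \xi_{r,h} \leq 2^{-r-h}D_r \eta.
\end{equation}
In particular, the $\xi_{r,h}$ with $h > 2^r$ sum to at most $\eta$. By \eqref{eq-chain},
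\begin{equation} \label{eq-split}
|X| \leq C\eta + \sum_{r > k}\sum_{h=1}^{2^r} \xi_{r,h} + \sum_{r=1}^{k}\sum_{h=1}^{2^r} \xi_{r,h}.
\end{equation}

Consider $r > k$ and a fixed $\ell$. By \eqref{eq-links} and \eqref{eq-count}, the Euclidean norm of $\sum_{h \leq 2^r} \xi_{r,h}$ over all pairs $(J,i)$ is at most
\begin{equation}
C\beta_r \sum_{h=1}^{2^r} q_p(\ell+h) \leq C2^r\beta_r Q_p(r).
\end{equation}
This bounds the middle term of \eqref{eq-split} as required.

Let $Y$ be the last term of \eqref{eq-split}. By \eqref{eq-pointwise}, we can apply \eqref{eq-scalar} to $x_{r,h} = \xi_{r,h}/\eta$, and obtain
\begin{equation}
Y^2 \leq 16\eta^2 + C\sum_{r=1}^k\sum_{h=1}^{2^r} 2^{3r/2}\xi_{r,h}^2\,\vartheta_r(\xi_{r,h}/\eta).
\end{equation}
We sum this over $(J,i)$ by \eqref{eq-count}, which is possible because $\eta$ depends only on $\ell$ and $i$. We then sum over $\ell \in \mathcal{L}$ and collect the terms with the same $a = \ell+h$. These values of $a$ lie in a set $\tilde{\mathcal{L}}$ of $2^{k+1}$ consecutive integers. Writing $\zeta = 2^a|(B_r\Delta)_i|/(18\kappa\delta\sqrt{\mu_i})$, we get
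\begin{equation}
\begin{aligned}
\norm{Y}_{\mathcal{L}}^2 - 16\norm{\eta}_{\mathcal{L}}^2
&\leq C2^{-k}\sum_{a \in \tilde{\mathcal{L}}}\sum_{\Delta \in \mathcal{D}_a}\sum_{r=1}^k 2^{3r/2}\sum_{i=1}^m (B_r\Delta)_i^2 \sum_{h=1}^{2^r}\vartheta_r(2^{-h}\zeta) \\
&\leq C2^{-k}\sum_{a \in \tilde{\mathcal{L}}}\sum_{\Delta \in \mathcal{D}_a}\sum_{r=1}^k 4^r\beta_r^2\norm{\Pi_r\Delta}^2
\leq C\delta^2 Q_p(k)^2.
\end{aligned}
\end{equation}
The second inequality is the second claim of Lemma \ref{lemma-scalar}. The third follows from \eqref{eq-beta}, the orthogonality of the $\Pi_r$, and \eqref{eq-links}. Thus, $\norm{Y}_{\mathcal{L}} \leq C\delta Q_p(k)$, which completes the proof.
\end{proof}

With this estimate, the induction on $p$ closes.

\begin{theorem} \label{theorem-upper}
For each $\kappa \geq 1$, there exist $C, \delta > 0$ with the following property. If the rows of $M$ are linearly independent and its singular values lie in $[1/\kappa,\kappa]$, then every sweep $\omega$ satisfies
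\begin{equation}
\Gamma(M,\omega) \geq \exp\Big[ -C - C\sum_{j}\Big( \frac{s_j}{j} + e^{-\delta/s_j} \Big) \Big], \qquad s_j = s_j(MM'-I).
\end{equation}
\end{theorem}
\begin{proof}
Fix $p \geq 1$ and $\ell$. As $J$ ranges over $\mathcal{G}_p(\ell)$, the intervals $J_1$ are disjoint, each lies within a $(p-1)$-cell, and $\rho(J_1) \leq 2^{-\ell}$. By the packing property, at most $|\mathcal{G}_{p-1}(\ell+h_0)|$ of them have $\rho(J_1) > \delta 2^{-\ell}$. Hence,
\begin{equation}
\sum_{J \in \mathcal{G}_p(\ell)}\rho(J_1)^2 \leq \delta^2 q_p(\ell)^2 + \delta^{-2}q_{p-1}(\ell+h_0)^2,
\end{equation}
and the same holds for $J_2$. Also, $\sum_J E(J) \leq E$. We now take Euclidean norms in \eqref{eq-one-jump} over $J \in \mathcal{G}_p(\ell)$ and $\ell \in \mathcal{L}$, and apply Lemma \ref{lemma-chaining}. This gives
\begin{equation}
Q_p(k) \leq C\Big[ \delta Q_p(k) + \delta^{-1}Q_{p-1}(k) + \sqrt{E} + \sum_{r>k}2^r\beta_r Q_p(r) \Big].
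\end{equation}
Choose $\delta$ so that $C\delta \leq 1/2$. Then, for some $C_1 \geq 1$ that depends only on $\kappa$,
\begin{equation} \label{eq-recurrence}
Q_p(k) \leq C_1\big( Q_{p-1}(k) + \sqrt{E} \big) + C_1\sum_{r>k}2^r\beta_r Q_p(r).
\end{equation}

Let $V(k) = \prod_{r>k}(1 + 2C_1 2^r\beta_r)$. By telescoping, $V(k) = 1 + 2C_1\sum_{r>k}2^r\beta_r V(r)$. Let $\theta_p = \sup_k Q_p(k)/V(k)$, which is finite. Then, \eqref{eq-recurrence} implies
\begin{equation}
\theta_p \leq C_1\big(\theta_{p-1} + \sqrt{E}\big) + \theta_p/2.
\end{equation}
The $0$-cells are single steps, so $q_0(\ell)^2 \leq E$ and $\theta_0 \leq \sqrt{E}$. By induction, $\theta_p \leq (4C_1)^p\sqrt{E}$.

Finally, let $p$ be the least integer that exceeds $(2\delta^{-2}+1)\Lambda$, so that $(0,N]$ is the only $p$-cell. For $y_0 \neq 0$, choose $\ell$ with $2^{-\ell} < \norm{y_0} \leq 2^{1-\ell}$. Then, $\mathcal{G}_p(\ell)$ is nonempty, and so
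\begin{equation}
\norm{y_0} \leq 2q_p(\ell) \leq 2Q_p(0) \leq 2(4C_1)^p V(0)\sqrt{E}.
\end{equation}
By \eqref{eq-beta}, $V(0) \leq \exp(16C_1\sum_j s_j/j)$. The result follows from the definition of $\Lambda$.
\end{proof}

A matrix that obeys an envelope satisfies the hypothesis with $\kappa = \sqrt{2}$. Thus, Theorem \ref{theorem-upper} proves the right inequality of \eqref{eq-main}.

\section{Sharpness of the Rate}
\label{section-lower}
In this section, all constants are absolute. A sweep has a small gap if it moves the iterate far while making little progress. The next lemma allows us to exhibit such a sweep without following its exact iterates. It suffices to find a path that only moves along rows whose residuals are small.

\begin{lemma} \label{lemma-shadow}
Let $\omega = (S_1,\ldots,S_N)$, and let $\tilde M$ consist of the rows of $M$ that $\omega$ uses. Suppose $\bar y_t - \bar y_{t-1}$ is in the range of $P_{S_t}$ for each $t$, and $\bar y_N \neq \bar y_0$. Then,
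\begin{equation}
\Gamma(\tilde M,\omega) \leq \frac{32\,\mathcal{C}}{\norm{\bar y_N - \bar y_0}^2}, \qquad \text{where} \quad \mathcal{C} = \sum_{t=1}^N \left( \norm{P_{S_t}\bar y_{t-1}}^2 + \norm{P_{S_t}\bar y_t}^2 \right).
\end{equation}
\end{lemma}
\begin{proof}
Run \eqref{eq-recursion} from $y_0 = \bar y_0$, and let $f_t = \bar y_t - y_t$. Then, $f_t = (I-P_{S_t})f_{t-1} + P_{S_t}\bar y_t$, and the two terms are orthogonal. Therefore,
\begin{equation}
\norm{f_N}^2 + \sum_t \norm{P_{S_t}f_{t-1}}^2 = \sum_t \norm{P_{S_t}\bar y_t}^2.
\end{equation}
It follows that $\norm{f_N}^2 \leq \mathcal{C}$ and $E = \sum_t\norm{P_{S_t}(\bar y_{t-1} - f_{t-1})}^2 \leq 2\mathcal{C}$. We may assume $\norm{\bar y_N - \bar y_0}^2 \geq 4\mathcal{C}$, since the claim is trivial otherwise. If $P$ projects onto $\row(\tilde M)$, then $2\norm{Py_0} \geq \norm{y_N - y_0} \geq \norm{\bar y_N - \bar y_0}/2$. The sweep makes the same progress $E$ from $Py_0$ as from $y_0$, which proves the claim.
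\end{proof}

The gain in our construction comes from the following weighted Hilbert matrix. Let $v^{(i)} \in \mathbb{R}^K$ have its first $i$ entries equal to $1$ and its other entries equal to $-1$.

\begin{lemma} \label{lemma-hilbert}
Let $K$ be even, and let $\tau_1,\ldots,\tau_{K/2} \geq 0$. There exist $T \in \mathbb{R}^{K \times K}$, whose singular values are the $\tau_\nu$ taken twice each, and $h \geq \frac12\sum_\nu \tau_\nu/\nu$, such that $(Tv^{(i)})_i = h$ for $i = 1,\ldots,K$.
\end{lemma}
\begin{proof}
Let $\phi_\nu = (2\nu-1)\pi/K$ and $T_{ij} = f(i-j)$, where
\begin{equation}
f(a) = \frac{2}{K}\sum_{\nu=1}^{K/2}\tau_\nu \sin\big( \phi_\nu(a+\tfrac12) \big).
\end{equation}
The $K$ vectors with entries $\exp(\pm\sqrt{-1}\,\phi_\nu j)$ are orthogonal eigenvectors of $T$, with eigenvalues of modulus $\tau_\nu$. Since $f(a+K) = -f(a)$, for every $i$,
\begin{equation}
(Tv^{(i)})_i = \sum_{a=0}^{K-1}f(a) = \frac{2}{K}\sum_\nu\frac{\tau_\nu}{\sin(\phi_\nu/2)} \geq \frac{4}{\pi}\sum_\nu\frac{\tau_\nu}{2\nu-1} \geq \frac12 \sum_\nu \frac{\tau_\nu}{\nu}. \qedhere
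\end{equation}
\end{proof}

We now stack such matrices in layers, so that their gains multiply. Each layer drives the next one. Since a Gram matrix is symmetric, the next layer also acts back on its driver. We cancel this reaction exactly by using three coordinates at each position of a layer.

\begin{proposition} \label{proposition-layers}
Let $L \geq 1$, and let $K_0 \geq \cdots \geq K_L \geq 2$ be powers of two. For $1 \leq \ell \leq L$ and $1 \leq \nu \leq K_{\ell-1}/2$, let $\tau_{\ell,\nu} \in [0,1/8]$ satisfy $\sum_\nu \tau_{\ell,\nu}/\nu \geq 8$ for each $\ell$. Let $\tau_1^* \geq \tau_2^* \geq \cdots$ list each $\tau_{\ell,\nu}$ exactly $8K_\ell$ times, followed by zeros. Then, there exist a matrix $M$ with at most $8LK_0^2$ unit rows and a simple sweep $\omega$ such that
\begin{equation}
s_j(MM'-I) \leq 4\tau_j^* \quad \text{for all } j, \qquad \text{and} \qquad \Gamma(M,\omega) \leq C4^{-L}.
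\end{equation}
\end{proposition}
\begin{proof}
\emph{The matrix.} Put $K_{-1} = K_0$. We consider vectors $z$ whose coordinates are the entries of matrices
\begin{equation}
X_0 \in \mathbb{R}^{K_{-1} \times K_0} \qquad \text{and} \qquad X_\ell, Y_\ell, Z_\ell \in \mathbb{R}^{K_{\ell-1}\times K_\ell} \quad (1 \leq \ell \leq L).
\end{equation}
Let $T_\ell \in \mathbb{R}^{K_{\ell-1}\times K_{\ell-1}}$ and $h_\ell \geq 4$ be given by Lemma \ref{lemma-hilbert} for the values $\tau_{\ell,\nu}$. Let $O_\ell \in \mathbb{R}^{K_{\ell-2}\times K_\ell}$ consist of columns of a normalized Hadamard matrix, so that its columns are orthonormal and its entries are $\pm K_{\ell-2}^{-1/2}$. Define linear maps $G$ and $\Sigma$ by
\begin{equation}
(Gz)_\ell = T_\ell X_{\ell-1}'O_\ell, \qquad (\Sigma z)_\ell = X_\ell + Y_\ell + Z_\ell \qquad (1 \leq \ell \leq L).
\end{equation}
We call $(Gz)_\ell$ the \emph{signal} of layer $\ell$. Apart from zeros, the singular values of $G$ are the $\tau_{\ell,\nu}$, taken $2K_\ell$ times each. Also, $\norm{\Sigma} = \sqrt{3}$. Let
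\begin{equation}
F = G'G - \Sigma'G - G'\Sigma = (G/2 - \Sigma)'G + G'(G/2-\Sigma).
\end{equation}
Since $\norm{G/2-\Sigma} \leq 2$, Weyl's inequality gives $s_{2j-1}(F) \leq 4s_j(G)$. In particular, $\norm{F} \leq 1/2$. Hence, there is an invertible $M$ with
\begin{equation} \label{eq-gram}
MM' = \begin{pmatrix} I & F \\ F & I \end{pmatrix}.
\end{equation}
Its rows form two orthonormal families, there are at most $8LK_0^2$ of them, and $s_j(MM'-I) \leq 4\tau_j^*$. These properties persist when rows are deleted.

\emph{Configurations.} Let $\alpha_0 = 1$ and $\alpha_\ell = h_\ell \sqrt{K_{\ell-2}}\,\alpha_{\ell-1}$. The three entries of $X_\ell, Y_\ell, Z_\ell$ at a common position form a \emph{triple}. A \emph{configuration} is a vector $z$, together with one \emph{active} entry in each triple, such that
\begin{enumerate}
\item the entries of $X_0$ are $\pm 1$;
\item each active entry equals the signal at its position; and
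\item the two other, \emph{passive}, entries of a triple in layer $\ell$ are $\alpha_\ell$ and $-\alpha_\ell$.
\end{enumerate}
In a configuration, $\Sigma z = Gz$, and so $(I+F)z = z - \Sigma'Gz$. Thus, $(I+F)z$ vanishes at every active entry, and it equals $X_0$ in layer zero.

We use two operations, both of which produce configurations. A \emph{swap} exchanges the roles of the active entry of a triple and a passive entry of that triple with the same value. It does not change $z$. A \emph{move} replaces one column of $X_0$ by any vector of signs and then, for $\ell = 1,\ldots,L$ in turn, resets the active entries of layer $\ell$ to the new signal.

Suppose a move takes $z$ to $z^+$. Let $S$ consist of the chosen column and all active entries. Then, $z^+ - z$ is supported on $S$. Its norm in layer zero is at most $2\sqrt{K_0}$, and its norm in each later layer is at most $\norm{G} \leq 1/8$ times its norm in the preceding layer. Therefore,
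\begin{equation} \label{eq-move}
\norm{z^+ - z} \leq 4\sqrt{K_0} \qquad \text{and} \qquad \norm{((I+F)z)_S} = \sqrt{K_0}.
\end{equation}

\emph{Changing a column.} Call a configuration \emph{$\ell$-parked} if no entry of $X_1,\ldots,X_\ell$ is active. We claim the following. From an $\ell$-parked configuration, we can reach another one in which a given column of $X_\ell$ is any given vector with entries $\pm\alpha_\ell$, and the other columns of $X_\ell$ are unchanged. This takes at most $\prod_{j=0}^{\ell-1}(4K_j)$ moves, and no swaps in layers above $\ell$.

For $\ell = 0$, one move suffices. Let $\ell \geq 1$, let $K = K_{\ell-1}$, and let $p$ be the index of the given column. Let $o$ be column $p$ of $O_\ell$. For a vector of signs $v \in \mathbb{R}^K$, the matrix $X(v) = \alpha_{\ell-1}\sqrt{K_{\ell-2}}\,ov'$ has entries $\pm\alpha_{\ell-1}$. When $X_{\ell-1} = X(v)$, column $p$ of the signal of layer $\ell$ is $\alpha_{\ell-1}\sqrt{K_{\ell-2}}\,T_\ell v$. For $v = \pm v^{(i)}$, its $i$th entry is $\pm\alpha_\ell$.

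Using the induction hypothesis $K$ times, set $X_{\ell-1} = X(v^{(1)})$. Then, let $v$ pass through
\begin{equation}
v^{(1)},\ldots,v^{(K)},~ -v^{(1)},\ldots,-v^{(K)},~ v^{(1)},\ldots,v^{(K)}.
\end{equation}
Consecutive vectors differ in one entry, so each transition changes one column of $X_{\ell-1}$. In total, the induction hypothesis is used at most $4K$ times. For each $i$, there are three instants in this list at which the signal at position $(i,p)$ equals $\alpha_\ell$, $-\alpha_\ell$ and $\alpha_\ell$, in this order. If entry $(i,p)$ of $X_\ell$ must change sign, we make it active by a swap at the first of these instants at which the signal equals it. It then follows the signal. At the next of these instants, it has the opposite sign, and we make it passive by a swap. All other entries of $X_\ell$ stay passive. This proves the claim.

\emph{The sweep.} Start from the configuration in which, for every $\ell$, the entries of $X_\ell$ equal $\alpha_\ell$, those of $Y_\ell$ equal $-\alpha_\ell$, and those of $Z_\ell$ are active. Use the claim to negate one column of $X_L$. With $\mathcal{K} = K_0K_1\cdots K_{L-1}$, this takes at most $4^L\mathcal{K}$ moves. The squared norm of the total change in $z$ is at least
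\begin{equation} \label{eq-distance}
K_{L-1}\alpha_L^2 = K_0\prod_{\ell=1}^L \left( K_{\ell-1}h_\ell^2 \right) \geq 16^L K_0\mathcal{K}.
\end{equation}
Replace each move by the two steps
\begin{equation}
M'\begin{pmatrix} z \\ z \end{pmatrix} \to M'\begin{pmatrix} z^+ \\ z \end{pmatrix} \to M'\begin{pmatrix} z^+ \\ z^+ \end{pmatrix},
\end{equation}
which use the rows indexed by $S$ in the first and in the second family, respectively. This defines a path $\bar y_t$ as in Lemma \ref{lemma-shadow}. The rows of each step are orthonormal, so $\norm{P_{S_t}\bar y} = \norm{(M\bar y)_{S_t}}$. By \eqref{eq-gram} and \eqref{eq-move}, this is at most $7\sqrt{K_0}$ before and after each step. Hence, $\mathcal{C} \leq C4^LK_0\mathcal{K}$. Since the eigenvalues of $MM'$ are at least $1/2$, \eqref{eq-distance} gives $\norm{\bar y_N - \bar y_0}^2 \geq 16^LK_0\mathcal{K}$.

After the unused rows are deleted, Lemma \ref{lemma-shadow} bounds the gap by $C4^{-L}$. Finally, a step with orthonormal rows is the product of the corresponding single-row steps, so the sweep can be made simple.
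\end{proof}

Two choices of the parameters produce the two terms of \eqref{eq-psi}.

\begin{theorem} \label{theorem-lower}
For every envelope $\sigma$, we have $\log(1/\Gamma(\sigma)) \geq c\,\Psi_{128}(\sigma) - C$. Moreover, for each $j$, there exist a matrix $M$ with at most $j$ rows that obeys $\sigma$ and a simple sweep $\omega$ such that
\begin{equation} \label{eq-flat}
\log(1/\Gamma(M,\omega)) \geq c\,je^{-64/\sigma_j} - C.
\end{equation}
\end{theorem}
\begin{proof}
The matrix of Proposition \ref{proposition-layers} obeys $\sigma$ if the nonzero members $\tau$ of the list $\tau^*$ can be assigned distinct indices $j$ with $4\tau \leq \sigma_j$. In what follows, the bounds are trivial when $L=0$.

First, we use layers of equal size. Fix $j$ with $\sigma_j > 0$. Let $K$ be the least power of two with $\log(K/2) \geq 32/\sigma_j$, so that $K \leq 4e^{32/\sigma_j}$. Take $K_\ell = K$, $\tau_{\ell,\nu} = \sigma_j/4$ and $L = \lfloor j/(8K^2) \rfloor$. Then, $\sum_\nu \tau_{\ell,\nu}/\nu \geq 8$. The list has $4LK^2 \leq j$ nonzero members, and the matrix has at most $j$ rows. This proves \eqref{eq-flat}. If $k = \sup_j je^{-64/\sigma_j}$, then $\sum_j e^{-128/\sigma_j} \leq \sum_j \min\lbrace 1,k^2/j^2 \rbrace \leq 2k$. Hence,
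\begin{equation} \label{eq-lower-one}
\log(1/\Gamma(\sigma)) \geq c\sum_j e^{-128/\sigma_j} - C.
\end{equation}

Second, we use layers of decreasing size. Cut the sequence $\sigma_{2^{a+3}}$, $a = 2,3,\ldots$, into consecutive groups, closing a group as soon as its sum reaches $64$. Each completed group has a sum below $65$, and $\sum_j \sigma_j/j \leq \sum_{a \geq 0}\sigma_{2^a}$. Thus, at least $c\sum_j\sigma_j/j - C$ groups are completed. Write the first $L$ of them as $a_\ell < a \leq a_{\ell-1}$, where $1 = a_L < \cdots < a_0$. Take $K_\ell = 2^{a_\ell}$ and
\begin{equation}
\tau_{\ell,\nu} = \tfrac14\sigma_{8K_\ell(\nu+1)} \quad \text{for } 1 \leq \nu < K_{\ell-1}/K_\ell,
\end{equation}
with $\tau_{\ell,\nu} = 0$ otherwise. Assign the copies of $\tau_{\ell,\nu}$ to the indices in $(8K_\ell\nu, 8K_\ell(\nu+1)]$. For each $\ell$, these ranges partition $(8K_\ell,8K_{\ell-1}]$, so all of the indices are distinct. Grouping $\nu$ dyadically,
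\begin{equation}
\sum_\nu\frac{\tau_{\ell,\nu}}{\nu} \geq \frac18\sum_{a_\ell < a \leq a_{\ell-1}}\sigma_{2^{a+3}} \geq 8.
\end{equation}
Proposition \ref{proposition-layers} now gives $\log(1/\Gamma(\sigma)) \geq c\sum_j\sigma_j/j - C$. If the series diverges, then $L$ is arbitrary and $\Gamma(\sigma) = 0$. Averaging this bound with \eqref{eq-lower-one} completes the proof.
\end{proof}

\section{Applications}
\label{section-applications}
We first translate our results into rates of convergence, and then we evaluate them for three classes of systems.

\subsection{Arbitrary Adaptive Selection}
Let the sets $S_t$ be selected by any deterministic or random rule. Let $N_0 = 0$, and let $N_{k+1}$ be the first time by which every row has been used after $N_k$. If $\gamma$ is the lower bound of Theorem \ref{theorem-upper}, then, on every sample path with $N_k < \infty$,
\begin{equation}
\norm{y_{N_k}}^2 \leq (1-\gamma)^k\norm{y_0}^2.
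\end{equation}

Conversely, the small gaps of Theorem \ref{theorem-lower} can persist forever. Let $W$ be the product of the projections of a sweep $\omega$, so that the reversed sweep has product $W'$. Alternate these two sweeps, starting from a top eigenvector of $W'W$ on $\row(M)$. This is a deterministic cyclic method, and each of its sweeps multiplies the squared error by exactly $1-\Gamma(M,\omega)$.

Note, the times $N_k$ cannot be replaced by the times at which the iterates become linearly dependent, which are used in \cite[Lemma 4.2]{PJM2021}. Indeed, alternate between two nonorthogonal rows of a $3\times3$ system, starting from a generic $y_0$. Every step moves the iterate, and the iterates become dependent, yet $y_0$ is not in the span of the directions. Our proofs do not use that lemma.

\subsection{Prescribed Condition Number}
For $\epsilon \in (0,1/2]$, let $\Gamma_m(\epsilon)$ be the infimum of the gap over all matrices with at most $m$ unit rows and $\norm{MM'-I} \leq \epsilon$, and over all simple sweeps. These matrices have condition number $1+O(\epsilon)$, while their Gram determinant can be as small as $(1-\epsilon^2)^{\lfloor m/2 \rfloor}$.

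\begin{corollary} \label{corollary-threshold}
There are absolute constants $c, C > 0$ such that
\begin{equation}
c\,me^{-64/\epsilon} - C \leq \log(1/\Gamma_m(\epsilon)) \leq C\,me^{-c/\epsilon} + C.
\end{equation}
In particular, let $\epsilon = \lambda/\log m$. If $\lambda \leq c$, then $\Gamma_m(\epsilon) \geq e^{-2C}$. If $\lambda > 64$, then $\Gamma_m(\epsilon) \leq \exp(C - c\,m^{1-64/\lambda})$.
\end{corollary}
\begin{proof}
The left inequality is \eqref{eq-flat} for a constant envelope. The right inequality follows from Theorem \ref{theorem-upper}, because $\sum_{j \leq m}\epsilon/j \leq 1 + \epsilon\log m$ and $\log m \leq c/\epsilon + me^{-c/\epsilon}$.
\end{proof}

Thus, an accuracy of order $1/\log m$ is both sufficient and, in the worst case, necessary for a preconditioner to make every sweep contract by a constant factor. The determinant would ask for an accuracy of order $m^{-1/2}$.

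\subsection{Clustered Spectra}
Suppose a family of systems of growing size obeys a single envelope, as is the case for the finite sections of a Gram operator that is a compact perturbation of the identity of norm at most $1/2$. The determinant guarantees a rate independent of the size when $\sum_j\sigma_j^2 < \infty$. The exact condition is much weaker.

\begin{corollary}
For an envelope $\sigma$, $\Gamma(\sigma) > 0$ if and only if $\sum_j\sigma_j/j < \infty$.
\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{theorem-lower}. If the series converges, then $\sigma_j\log j \leq C\sum_{\sqrt{j} \leq i \leq j}\sigma_i/i \to 0$. Hence, $e^{-c/\sigma_j} \leq j^{-2}$ for large $j$, and $\Psi_c(\sigma)$ is finite. Now, apply \eqref{eq-main}.
\end{proof}

For example, every decay rate $\sigma_j = O(j^{-a})$ with $a>0$ is enough. There is also an intermediate regime. Let $\sigma_j = \lambda/\log(j+1)$ for $j \leq k$, and let $\sigma_j = 0$ afterwards. If $\lambda$ is below an absolute constant, then the exponential terms of \eqref{eq-psi} have a bounded sum. By \eqref{eq-main}, $\Gamma(\sigma)$ is then $(\log k)^{-\Theta(\lambda)}$, up to constant factors.

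\subsection{Gaussian Systems}
Let $A \in \mathbb{R}^{n\times d}$ have independent, centered normal entries of variance $1/n$, with $d \geq 2$ and $n \geq 16d$. Consider a column-action solver. With probability at least $1-2e^{-d/2}$, the singular values of $A$ are within $2\sqrt{d/n}$ of one \cite[Theorem II.13]{davidson2001}, and so $\norm{A'A-I} \leq 5\sqrt{d/n}$. Suppose $n \geq Cd\log^2 d$ for a large enough $C$. On this event, Theorem \ref{theorem-upper} shows that \emph{every} sweep removes a constant fraction of the squared residual, even if it is selected with full knowledge of $A$.

In comparison, the Gram determinant of the normalized columns has mean $\prod_{j<d}(1-j/n) \leq e^{-d(d-1)/(2n)}$. It is of constant size only if $n$ is at least of order $d^2$.

\section{Conclusion}
\label{section-conclusion}
We asked which function of the Gram spectrum controls a sweep with arbitrary order and repetitions, and we showed that it is \eqref{eq-psi}, up to constants. This yields an exact criterion for rates that are independent of the dimension, and it locates the condition number at which such rates break down.

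Our results have three limitations. First, the constants on the two sides of \eqref{eq-main} differ, so the critical value of $\lambda$ in Corollary \ref{corollary-threshold} is only confined to an interval. Second, the slow sweeps are very long, and we make no claim about typical orders. Third, we assumed linearly independent directions, whereas the extension of Meany's inequality in \cite{PJM2019,PJM2021} also allows dependent ones. Finding its sharp form in that setting is left for future work.

\end{document}
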